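\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Frame Rigidity Theory with Application to Distributed Localization from Angles and Local Bearings without Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed localization of an undirected 3-D network whose nodes measure only the angles between their edges, or the bearings of their neighbors in unknown local frames. The displacement method of Fang, Li and Xie converges globally, but with these measurements it needs triangles at every free node. We remove that need. First, for anchors that know their positions and orientations, we introduce a condition called frame rigidity. Then we show that it holds for every infinitesimally rigid bar framework with three non-collinear anchors, generic or not, and for every network that the displacement method localizes from nondegenerate five-node tuples. Frame rigidity implies localizability. The converse fails in general, but holds for coplanar networks and, with high probability, throughout the random graph process on generic points with a fixed number (at least three) of anchors. Finally, we give a distributed protocol that is globally exponentially stable if and only if the network is frame rigid. Exponential convergence needs no anchor orientations if all nodes have the same sensor type and the anchors are four non-coplanar nodes of one infinitesimally rigid subframework.
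\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{amera} networks and robot teams often have to find their positions from directions alone, with neither a compass nor a range sensor. Two questions arise: whether the measurements determine the positions, and whether the nodes can compute them from an arbitrary initial guess by talking to their neighbors. If all bearings are given in one frame, the problem is linear, and Zhao and Zelazo \cite{zz} answered both questions. If each node has its own unknown frame, the problem is nonlinear.

Fang, Li and Xie \cite{flx} restored linearity by means of \emph{displacement constraints}, which are affine dependencies among five nodes. Their main theorem gives global exponential convergence on infinitesimally angle-displacement rigid networks. With angles or local bearings, the dependencies are computed by the sine rule in triangles \cite{flxtech,flxmixed}. A free node in no triangle is therefore out of reach, however well connected the network is.

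Other methods have other restrictions; see Table~\ref{tab}. The angle-based method of \cite{chen} uses tetrahedra. The protocol of \cite{llz} needs measured relative orientations, and that of \cite{taa} needs a leader-follower ordering. Presenza \emph{et al.} \cite{pres} treat infinitesimally angle rigid networks, even directed ones, but prove local stability only. Huang \emph{et al.} \cite{huang} recently obtained global convergence beyond triangulation and bilateration orderings, in the plane. We know of no globally convergent 3-D protocol for these measurements that covers all infinitesimally rigid frameworks.

\begin{table*}[t]
\centering
\caption{Distributed localization from angles or local bearings.}\label{tab}
\begin{tabular}{c|c c c}
\hline
Reference & Space & Structure used & Convergence\\
\hline
\cite{flx,flxmixed} & 3-D & Triangles on five-node tuples & Global\\
\cite{chen} & 3-D & Tetrahedra & Global\\
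\cite{llz} & 3-D & Measured relative orientations & Global\\
\cite{taa} & 3-D & Leader-follower ordering & Almost global\\
\cite{pres} & 3-D & Infinitesimal angle rigidity & Local\\
\cite{huang} & 2-D & A condition milder than bilateration & Global\\
\hline
This paper & 3-D & Frame rigidity (no triangle or ordering needed) & Global exponential\\
\hline
\end{tabular}
\end{table*}

Our starting point is that the two ends of an edge see the same line, which gives a linear equation between their unknown frames. Row by row, it is the equation of an infinitesimal motion of the bar framework. Ordinary rigidity thus determines the frames by linear algebra, although no distance is measured. Confining each frame to the convex hull of its group enlarges the class further. For undirected sensing and anchors that know their orientations, the contributions are as follows.

\begin{enumerate}
\item We define frame rigidity, characterize it by stresses (Theorem~\ref{stress}), and give a distributed protocol that is globally exponentially stable exactly on frame rigid networks (Theorem~\ref{main}, the main result). No genericity is assumed.
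\item With three non-collinear anchors, every infinitesimally rigid framework is frame rigid, and hence so is every generic $12$-connected one (Theorem~\ref{topo}). So is every network localized by \cite{flx} from nondegenerate tuples in the sense of Definition~\ref{nd} (Theorem~\ref{compare}).
\item The protocol succeeds whenever any method can on coplanar networks (Theorem~\ref{planar}). With high probability the same holds in the random graph process on $n$ generic points with a fixed number $n_a\ge3$ of anchors (Theorem~\ref{random}). There it needs $(\frac12+o(1))n\log n$ edges, whereas displacement constraints fail with $o(n^{4/3})$ edges.
\item Anchor orientations can be dispensed with if all nodes have the same sensor type and the anchors are four non-coplanar nodes of an infinitesimally rigid subframework (Theorem~\ref{blind}).
\end{enumerate}

Distance and ratio-of-distance measurements, which \cite{flx} also covers, are not treated here.

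Several ingredients are known. The reciprocity of bearings is used in \cite{taa,de}. Feeding an orientation estimator into the protocol of \cite{zz} follows \cite{llz}. The convex hull of the rotation group is described in \cite{spw} and used for consensus in \cite{mh}. Testing a null space against a tangent cone, and the resulting linear rate of projected gradient descent, are standard in convex recovery \cite{crpw,ors}. What we add is the link with bar rigidity, the network conditions derived from it and from the cone, and the recovery of the anchor orientations.

Section~\ref{s2} sets up the measurements, and Section~\ref{s3} develops frame rigidity. Section~\ref{s4} treats localizability and Section~\ref{s5} the protocol. Examples and conclusions follow in Sections~\ref{s6} and~\ref{s7}.

\section{Preliminaries}\label{s2}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm of a vector, a matrix or a tuple of them, $\langle\cdot,\cdot\rangle$ for the inner product, and $\|\cdot\|_2$ for the spectral norm. The matrix $[v]_\times$ satisfies $[v]_\times w=v\times w$.

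A network $(\mathcal G,p)$ consists of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n$ nodes and distinct points $p_i\in\mathbb R^3$. The nodes are split into anchors $\mathcal V_a$ and free nodes $\mathcal V_f\neq\emptyset$. The neighbor set of $i$ is $\mathcal N_i$, and $\Delta\ge1$ is a known bound on the degrees. Put $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$. Points are \emph{generic} if their coordinates are algebraically independent over $\mathbb Q$.

A \emph{bar motion} is a tuple of vectors $u_i$ with $(u_i-u_j)^Tg_{ij}=0$ on every edge. A framework or subframework is \emph{infinitesimally rigid} if all its bar motions have the form $u_i=\omega\times p_i+t$.

\subsection{Sensor Measurements}

Every node is of one of two types. A \emph{bearing node} measures
\begin{equation}\label{meas}
b_{ij}=Q_i^Tg_{ij},\qquad j\in\mathcal N_i,
\end{equation}
where $Q_i\in SO(3)$ is its orientation. An \emph{angle node} measures $g_{ij}^Tg_{il}$ for all $j,l\in\mathcal N_i$. By factoring this Gram matrix, it obtains vectors $b_{ij}$ that satisfy \eqref{meas} for some $Q_i\in O(3)$. If they do not span $\mathbb R^3$, a reflection fixes them all, and we choose $Q_i\in SO(3)$.

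Call a node \emph{handed} if it is a bearing node or its bearings do not span $\mathbb R^3$. Let $\mathcal O_i$ be $SO(3)$ for a handed node and $O(3)$ otherwise, and let $\mathcal C_i$ be the convex hull of $\mathcal O_i$. The following assumption holds everywhere except in Section~\ref{sblind}.

\begin{assumption}\label{as}
Each anchor $a$ knows $p_a$ and $Q_a$.
\end{assumption}

An anchor can compute $Q_a$ if it has neighboring anchors in three independent directions, or in two if it is handed.

\subsection{Frame Constraint}

Both ends of an edge $(i,j)$ know $g_{ij}$ in their own coordinates, as $b_{ij}$ and $-b_{ji}$. Triangles, if there are any, supply further directions. Let $l$ be a common neighbor off the line $p_ip_j$. The vectors $p_l-p_i$ and $p_l-p_j$ have the same component orthogonal to $g_{ij}$; let $w_l$ be its unit direction. Node $i$ finds $Q_i^Tw_l$ by normalizing $(I-b_{ij}b_{ij}^T)b_{il}$, and node $j$ finds $Q_j^Tw_l$ likewise. If both are handed, they also know $g_{ij}\times w_l$ in their own coordinates.

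Let $S_{ij}$ be the span of all these shared directions. By applying Gram--Schmidt in an agreed order, the two nodes obtain
\[
U_{ij}=Q_i^TV_{ij},\qquad U_{ji}=Q_j^TV_{ij},
\]
where the columns of $V_{ij}=V_{ji}$ form an orthonormal basis of $S_{ij}$. Hence
\begin{equation}\label{fc}
Q_iU_{ij}=Q_jU_{ji}.
\end{equation}
We call \eqref{fc} the \emph{frame constraint}. Its coefficients depend only on the measurements. On an edge in no triangle it reads $Q_ib_{ij}+Q_jb_{ji}=0$.

\section{Frame Rigidity Theory}\label{s3}

For a symmetric $3\times3$ matrix $H$, put $\Phi_i(H)=\tr(H)I-H$ if $i$ is handed and $\Phi_i(H)=H$ otherwise. The map $\Phi_i$ is a self-adjoint bijection of the symmetric matrices. Thus
\[
\mathcal T_i=\{A-\Phi_i(H): A=-A^T,\ H\succeq0\}
\]
is a closed convex cone.

\begin{lemma}\label{cone}
\begin{enumerate}[(a)]
\item We have $\mathcal C_i-I\subseteq\mathcal T_i$. For $W\in\mathcal T_i$, the distance from $\epsilon W$ to $\mathcal C_i-I$ is $o(\epsilon)$ as $\epsilon\downarrow0$.
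\item Let $i$ be handed, $W\in\mathcal T_i$, and $Wv=0$ with $v\ne0$. Then
\begin{equation}\label{axis}
W=\theta[v]_\times-\eta(\|v\|^2I-vv^T)
\end{equation}
for some real $\theta,\eta$. In particular $v^TW=0$. If $W$ vanishes on a plane, then $W=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $i$ is handed, the rotation $Y$ by $\varphi$ about a unit vector $v$ satisfies
\[
Y-I=\sin\varphi\,[v]_\times-(1-\cos\varphi)\Phi_i(vv^T).
\]
If $i$ is not handed, note that $Y-I$ has negative semidefinite symmetric part for all $Y\in O(3)$. The inclusion follows by convexity.

Consider the closure of the convex cone $\{s(Y-I):s\ge0,\ Y\in\mathcal C_i\}$. Small rotations show that it contains every skew matrix. It contains $-2\Phi_i(vv^T)$ for each unit $v$: take the half-turn about $v$ if $i$ is handed, and the reflection $I-2vv^T$ otherwise. So it equals $\mathcal T_i$. Finally, $\epsilon s(Y-I)\in\mathcal C_i-I$ when $\epsilon s\le1$, and $s(Y-I)$ can be chosen arbitrarily close to $W$.

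(b) Assume $\|v\|=1$ and write $W=A-\Phi_i(H)$. Then $0=v^TWv=v^THv-\tr H$. Since $H\succeq0$, this forces $H=\eta vv^T$. Hence $Av=0$, which gives \eqref{axis}. On $v^\perp$ the map $W$ has determinant $\theta^2+\eta^2$, so its rank is $2$ unless $W=0$.
\end{proof}

\begin{defn}\textbf{(Frame Rigidity)}
A \emph{frame motion} is a tuple of matrices $W_i\in\mathcal T_i$, zero at the anchors, with
\[
(W_i-W_j)V_{ij}=0,\qquad (i,j)\in\mathcal E.
\]
A \emph{bearing motion} is a tuple of vectors $\delta_i$, zero at the anchors, with $(\delta_i-\delta_j)\times g_{ij}=0$ on every edge. The network is \emph{frame rigid} if all its frame motions and bearing motions are zero.
\end{defn}

On tuples $W$ that vanish at the anchors, define the linear map $MW=((W_i-W_j)V_{ij})_{(i,j)\in\mathcal E,\,i<j}$. Let $B$ be the bearing Laplacian \cite{zz}, that is, the Laplacian with matrix weights $I-g_{ij}g_{ij}^T$, and let $B_{ff}$ be its block on the free nodes. Put
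\[
\sigma=\min_{W_i\in\mathcal T_i,\ \|W\|=1}\|MW\|,\qquad \beta=\lambda_{\min}(B_{ff}).
\]
By compactness, the network is frame rigid if and only if $\sigma>0$ and $\beta>0$. The first condition has a dual form, analogous to the stress criterion for tensegrities \cite{rw}.

\begin{theorem}\label{stress}\textbf{(Stress Condition for Frame Rigidity)}
We have $\sigma>0$ if and only if both of the following hold.
\begin{enumerate}[(i)]
\item No nonzero frame motion consists of skew matrices.
\item There are matrices $\Lambda_{ij}=-\Lambda_{ji}$ such that, at every free node, $\Omega_i=\sum_{j\in\mathcal N_i}\Lambda_{ij}V_{ij}^T$ is symmetric and $\Phi_i(\Omega_i)\succ0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $\Omega=M^*\Lambda$.

(Sufficiency) For a frame motion $W_i=A_i-\Phi_i(H_i)$,
\[
0=\langle\Omega,W\rangle=-\sum_{i\in\mathcal V_f}\langle\Phi_i(\Omega_i),H_i\rangle .
\]
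Hence every $H_i$ is zero, and (i) gives $W=0$.

(Necessity) Condition (i) is immediate. Let $\mathcal L$ be the space of symmetric tuples $(H_i)_{i\in\mathcal V_f}$ such that $(A_i-\Phi_i(H_i))\in\ker M$ for some skew $A_i$. It misses the compact convex set of positive semidefinite tuples of total trace one. Separation gives a tuple $P\perp\mathcal L$ with all $P_i\succ0$. Put $\Omega_i=\Phi_i^{-1}(P_i)$. Every $W\in\ker M$ comes from some $H\in\mathcal L$, so $\langle\Omega,W\rangle=-\langle P,H\rangle=0$. Thus $\Omega$ lies in the range of $M^*$.
\end{proof}

\section{Frame Rigidity Theory Based Network Localizability}\label{s4}

\subsection{3-D Network Localization}

Our notion of localizability refers to the measurements themselves, rather than to constraints derived from them. No method can localize a network that lacks it.

\begin{defn}
A network is \emph{localizable} if $p'=p$ for every configuration $p'$ and all $Q_i'\in\mathcal O_i$ that give the same vectors $b_{ij}$ and agree with $(p,Q)$ at the anchors.
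\end{defn}

\begin{theorem}\label{loc}\textbf{(Rigidity Condition for Localizability)}
A frame rigid network is localizable. A localizable network has $\beta>0$.
\end{theorem}

\begin{proof}
Let $(p',Q')$ be as in the definition. Then $Q'$ satisfies \eqref{fc}. By Lemma~\ref{cone}(a), $W_i=Q_i'Q_i^T-I$ is a frame motion, so $Q'=Q$. Hence $p'$ and $p$ have the same bearings, and $p'-p$ is a bearing motion. Thus $p'=p$.

If $\delta\ne0$ is a bearing motion, then $(p+\epsilon\delta,Q)$ gives the same measurements for small $\epsilon$.
\end{proof}

To obtain conditions that use no triangle, call $W$ an \emph{edge motion} if $W_i\in\mathcal T_i$, $W$ is zero at the anchors, and $(W_i-W_j)g_{ij}=0$ on every edge. A node is \emph{pinned} if every edge motion vanishes there. Every frame motion is an edge motion, and so is $([\delta_i]_\times)$ for every bearing motion $\delta$. Therefore \emph{a network in which all nodes are pinned is frame rigid}.

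\begin{lemma}\label{rules}
\begin{enumerate}[(a)]
\item If an infinitesimally rigid subframework contains three non-collinear pinned nodes, then all its nodes are pinned.
\item A node is pinned if it has pinned neighbors in three independent directions, or in two if it is handed.
\item Let $x,y,z$ be a path of handed nodes with respective pinned neighbors $x',y',z'$. If these six nodes are distinct and generic, then $x,y,z$ are pinned.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be an edge motion.

(a) For $c\in\mathbb R^3$, the vectors $u_i=W_i^Tc$ satisfy $(u_i-u_j)^Tg_{ij}=c^T(W_i-W_j)g_{ij}=0$. So $u$ is a bar motion, and $u_i=\omega\times p_i+t$ on the subframework. It vanishes at three non-collinear points, so $\omega=t=0$.

(b) A pinned neighbor $j$ gives $W_ig_{ij}=0$. Three independent directions force $W_i=0$, and two suffice for a handed node by Lemma~\ref{cone}(b).

(c) Put $v_x=p_{x'}-p_x$, and define $v_y,v_z$ likewise. By Lemma~\ref{cone}(b), $v_x^TW_x=v_z^TW_z=0$, and $W_y$ has the form \eqref{axis} with $v=v_y$. The edges $(x,y)$ and $(y,z)$ then give
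\[
v_x^TW_y(p_x-p_y)=0,\qquad v_z^TW_y(p_z-p_y)=0 .
\]
This is a linear system in $(\theta,\eta)$ whose determinant is an integer polynomial in the six points. At
\begin{gather*}
p_x=(1,0,0)^T,\quad p_y=0,\quad p_z=(0,-1,0)^T,\\
v_x=(0,1,0)^T,\quad v_y=(0,0,1)^T,\quad v_z=(0,-1,1)^T
\end{gather*}
the system reads $\theta=0$, $-\eta=0$. The determinant is therefore nonzero at generic points. So $y$ is pinned, and (b) applies to $x$ and $z$.
\end{proof}

\begin{theorem}\label{topo}\textbf{(Topological Condition for Localizability)}
A network with three non-collinear anchors is frame rigid if $(\mathcal G,p)$ is infinitesimally rigid. In particular, it is frame rigid if
\begin{enumerate}[(i)]
\item $\mathcal G$ is $12$-connected and $p$ is generic; or
\item $\mathcal G$ is complete bipartite, neither part is coplanar, and no quadric contains all the nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
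Anchors are pinned, so the first claim follows from Lemma~\ref{rules}(a). Vill\'anyi \cite{vil} proved that every $d(d+1)$-connected graph is generically globally rigid in $\mathbb R^d$, and generic rigid frameworks are infinitesimally rigid \cite{ar}. This gives (i). The frameworks in (ii) are infinitesimally rigid by the theorem of Bolker and Roth \cite{br}.
\end{proof}

\subsection{Application to 2-D Network Localization}

\begin{theorem}\label{planar}\textbf{(Localizability of Coplanar Networks)}
For a coplanar network, frame rigidity, localizability and the condition $\beta>0$ are equivalent.
\end{theorem}

\begin{proof}
By Theorem~\ref{loc}, it suffices to show that $\beta>0$ implies $\sigma>0$. Let $\nu$ be a unit normal of the plane, $W$ a frame motion and $c\in\mathbb R^3$. Then $u_i=W_i^Tc$ is a bar motion. We use the classical quarter-turn $\delta_i=\nu\times u_i$. Both $\nu$ and $u_i-u_j$ are orthogonal to $g_{ij}$, so $\delta$ is a bearing motion, and hence zero. Thus $W_i^Tc$ is parallel to $\nu$ for every $c$, which means that $W_i$ vanishes on $\nu^\perp$. All nodes are handed, so $W=0$ by Lemma~\ref{cone}(b).
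\end{proof}

\subsection{Application to Random Networks}

\begin{theorem}\label{random}\textbf{(Localizability of Random Networks)}
Take $n$ generic points, any assignment of sensor types, and $n_a$ anchors, where $n_a\ge3$ is fixed. Insert the $\binom n2$ edges one at a time in uniformly random order. With probability tending to one as $n\to\infty$, the following are equivalent at every step:
\begin{enumerate}[(i)]
\item every node has at least two neighbors;
\item the network is frame rigid;
\item the network is localizable.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~A.

\begin{remark}
Condition (i) first holds after $(\frac12+o(1))n\log n$ edges \cite{bol}. Bar rigidity comes later, at minimum degree three \cite{lnpr}. With $o(n^{4/3})$ edges the expected number of triangles is $o(n)$, so most free nodes lie in no displacement constraint.
\end{remark}

\section{Distributed Network Localization Protocol}\label{s5}

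\subsection{Distributed Protocol}

Let $h=1/(2\Delta)$, and let $\Pi_i$ be the Euclidean projection onto $\mathcal C_i$. Anchors keep $X_a=Q_a$ and $\hat p_a=p_a$. Each free node starts from any $X_i^0\in\mathcal C_i$ and $\hat p_i^0\in\mathbb R^3$, and runs
\begin{align}
X_i^{k+1}&=\Pi_i\Big(X_i^k-h\sum_{j\in\mathcal N_i}(X_i^kU_{ij}-X_j^kU_{ji})U_{ij}^T\Big),\label{px}\\
\hat p_i^{k+1}&=\hat p_i^k-h\sum_{j\in\mathcal N_i}\big(I-\hat g_{ij}^k(\hat g_{ij}^k)^T\big)(\hat p_i^k-\hat p_j^k),\label{pp}
\end{align}
where $\hat g_{ij}^k=\frac12(X_i^kb_{ij}-X_j^kb_{ji})$.

\begin{remark}
The state of a node has twelve entries, and only neighbors communicate. For $O(3)$, the projection clips the singular values at one. For $SO(3)$, it takes one $4\times4$ eigendecomposition, since $\mathcal C_i$ is a similar copy of the set of positive semidefinite $4\times4$ matrices of trace one \cite{spw}.
\end{remark}

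The protocol is \emph{globally exponentially stable} if there are $C>0$ and $\rho\in(0,1)$ such that, for all initial states and all $k$,
\begin{equation}\label{ges}
\|X^k-Q\|+\|\hat p^k-p\|\le C\rho^k\big(\|X^0-Q\|+\|\hat p^0-p\|\big).
\end{equation}

\begin{theorem}\label{main}\textbf{(Convergence of the Distributed Protocol)}
Under Assumption~\ref{as}, the protocol \eqref{px}--\eqref{pp} is globally exponentially stable if and only if the network is frame rigid.
\end{theorem}

\begin{proof}
Put $W_i^k=X_i^kQ_i^T-I$, so that $\|W^k\|=\|X^k-Q\|$. Right multiplication by $Q_i^T$ is an isometry that preserves $\mathcal C_i$. Hence \eqref{px} becomes
\[
W^{k+1}=F(W^k),\qquad F(W)=\Pi(W-hM^*MW),
\]
where $\Pi$ projects onto the compact convex set $\mathcal K=\prod_{i\in\mathcal V_f}(\mathcal C_i-I)$. We have
\[
\|MW\|^2\le\sum_{(i,j)\in\mathcal E,\,i<j}\|W_i-W_j\|^2\le2\Delta\|W\|^2 .
\]
So $0\preceq hM^*M\preceq I$, and $F$ is nonexpansive.

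(Sufficiency) Since $0\in\mathcal K\subseteq\prod_i\mathcal T_i$, every $W\in\mathcal K$ satisfies
\begin{align}
\|F(W)\|^2&\le\|W-hM^*MW\|^2\nonumber\\
&\le\|W\|^2-h\|MW\|^2\le(1-h\sigma^2)\|W\|^2.\label{contr}
\end{align}

Let $\hat B^k$ be the Laplacian with the weights in \eqref{pp}, and let $\gamma_k=\max_{(i,j)\in\mathcal E}\|\hat g_{ij}^k-g_{ij}\|$. Because $\hat g^k_{ji}=-\hat g^k_{ij}$ and $\|\hat g^k_{ij}\|\le1$, the matrix $\hat B^k$ is symmetric and $0\preceq h\hat B^k\preceq I$. Each weight differs from the true one by at most $2\gamma_k$ in spectral norm, so $h\|\hat B^k-B\|_2\le2\gamma_k$. As $Bp=0$, the error $\delta^k=\hat p_f^k-p_f$ at the free nodes obeys
\[
\delta^{k+1}=(I-h\hat B^k_{ff})\delta^k-h\big((\hat B^k-B)p\big)_f .
\]
Therefore
\begin{equation}\label{pos}
\|\delta^{k+1}\|\le\min\{1,\,1-h\beta+2\gamma_k\}\|\delta^k\|+2\gamma_k\|p\|.
\end{equation}

Now $\hat g^k_{ij}-g_{ij}=\frac12(W_i^k+W_j^k)g_{ij}$, so \eqref{contr} gives
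\[
\gamma_k\le\|W^k\|\le(1-h\sigma^2)^{k/2}\|W^0\|.
\]
Since $\mathcal K$ is bounded, there is a $k_0$, independent of the initial state, after which the minimum in \eqref{pos} is at most $1-h\beta/2$. Iterating \eqref{pos} yields \eqref{ges} for any $\rho<1$ that exceeds both $1-h\beta/2$ and $(1-h\sigma^2)^{1/2}$.

(Necessity) If $\delta\neq0$ is a bearing motion, then $(Q,p+\delta)$ is a second equilibrium, and \eqref{ges} fails.

Suppose that $W$ is a frame motion with $\|W\|=1$. Start from $\hat p^0=p$ and $W^0=F(\epsilon W)=\Pi(\epsilon W)$. By Lemma~\ref{cone}(a), $\|W^0-\epsilon W\|=o(\epsilon)$. Since $F$ is nonexpansive, $\|W^{k+1}-W^k\|\le\|W^0-\epsilon W\|$ for all $k$. For each fixed $k$ it follows that $\|W^k\|/\|W^0\|\to1$ as $\epsilon\downarrow0$. This contradicts \eqref{ges} when $C\rho^k<1$.
\end{proof}

\subsection{Anchors with Unknown Orientations}\label{sblind}

We now drop Assumption~\ref{as}. Let the anchors be $1,2,3,4$. They know only their positions and need not be adjacent. Define the matrix $N$ by
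\[
(Nu)_{ij}=b_{ij}^Tu_i+b_{ji}^Tu_j,\qquad (i,j)\in\mathcal E .
\]
It is the normalized bar rigidity matrix written in the local frames, and the nodes know its entries. Let $E\in\mathbb R^{3n\times12}$ be the identity on the anchor coordinates and zero elsewhere. Each edge stores one row of a matrix $Z^k\in\mathbb R^{|\mathcal E|\times12}$, and the network runs the local iteration
\begin{equation}\label{cal}
Y^k=E-N^TZ^k,\qquad Z^{k+1}=Z^k+hNY^k .
\end{equation}

The anchors relay their positions and their rows of $Y^k$ to one another. After a fixed delay each knows $\Gamma^k=E^TY^k$ and proceeds as follows.
\begin{enumerate}
\item For each pair $a<c$ of anchors, take the symmetric part of the $6\times6$ principal block of $\Gamma^k$ on $a,c$. Let $(\xi_{ac},\xi_{ca})$ be an eigenvector of norm $\sqrt2$ for its least eigenvalue.
\item Define $\hat Q_a$ by $\hat Q_a^Tg_{ac}=\xi_{ac}$ for the three anchors $c\ne a$. Choose the signs of the six eigenvectors to minimize $\sum_a\|\hat Q_a\hat Q_a^T-I\|$ subject to $\det\hat Q_1\ge0$.
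\item Use $X_a=\Pi_a(\hat Q_a)$ in \eqref{px}--\eqref{pp}.
\end{enumerate}

\begin{theorem}\label{blind}\textbf{(Convergence without Anchor Orientations)}
Let all nodes of a frame rigid network have the same sensor type. Suppose that its anchors are four non-coplanar nodes of one infinitesimally rigid subframework. Then, with the procedure above, $\hat p^k\to p$ exponentially fast from every initial state $(Z^0,X^0,\hat p^0)$.
\end{theorem}

The proof is given in Appendix~B. A bearing node can act as an angle node, and a surplus anchor as a free node. Theorems~\ref{topo} and~\ref{blind} therefore give the following.

\begin{corollary}\label{cor}
Every infinitesimally rigid network in $\mathbb R^3$ in which four non-coplanar nodes know their positions is localized from angles alone, exponentially fast and from every initial state.
\end{corollary}

\subsection{Position Estimation Error Under Noisy Measurements}

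Let Assumption~\ref{as} hold again. Suppose that each $b_{ij}$ is replaced by a unit vector, and each $U_{ij}$ by a matrix of the same size with orthonormal columns, at distance at most $\epsilon$. The sets $\mathcal C_i$ are unchanged. Thus the dimensions of the $S_{ij}$ and the handed nodes are assumed to be identified correctly.

\begin{theorem}\textbf{(Error Bound)}
Let the network be frame rigid, and put $\gamma=\epsilon(1+4\sqrt{|\mathcal E|}/\sigma)$. If $\gamma\le\beta/(8\Delta)$, then from every initial state
\[
\limsup_{k\to\infty}\|\hat p^k-p\|\le 8\Delta\gamma\|p\|/\beta .
\]
\end{theorem}

\begin{proof}
Let $r(X)=(X_iU_{ij}-X_jU_{ji})_{i<j}$ be the residual on the edges, and let $\tilde r(X)$ be its noisy version. Since $\|X_i\|_2\le1$, they differ by at most $2\epsilon\sqrt{|\mathcal E|}$. Iteration \eqref{px} is projected gradient descent on the convex function $\frac12\|\tilde r\|^2$, whose gradient is $1/h$-Lipschitz. So it converges to a minimizer $\tilde X$ \cite[Ch.~10]{beck}. From $\|\tilde r(\tilde X)\|\le\|\tilde r(Q)\|$ and $r(Q)=0$ we get
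\[
\sigma\|\tilde X-Q\|\le\|r(\tilde X)\|\le4\epsilon\sqrt{|\mathcal E|}.
\]
Hence $\limsup_k\gamma_k\le\gamma\le h\beta/4$. Inequality \eqref{pos} still holds and gives the bound.
\end{proof}

\subsection{Comparison with the Displacement Method}

A displacement constraint \cite{flx} is a relation $\sum_j\mu_{ij}(p_j-p_i)=0$ between a node and four neighbors. An angle constraint is a linear relation between inner products of the sides of a triangle of anchors. The protocol of \cite{flx} localizes the network exactly when a matrix $D_{ff}$ is nonsingular. This means that zero is the only tuple of vectors that satisfies all displacement constraints and vanishes at the anchors. The network is \emph{infinitesimally angle-displacement rigid} if every motion that preserves both kinds of constraints to first order has the form $sp_i+\omega\times p_i+t$.

\begin{defn}\label{nd}
A five-node tuple is \emph{nondegenerate} if
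\begin{enumerate}[(A)]
\item it is a non-coplanar clique; or
\item its nodes are handed and are covered by a sequence of non-collinear triangles within the tuple, each after the first sharing an edge with an earlier one.
\end{enumerate}
\end{defn}

\begin{theorem}\label{compare}\textbf{(Relationship with Angle-Displacement Rigidity)}
Suppose that all tuples carrying displacement constraints are nondegenerate.
\begin{enumerate}[(a)]
\item If $D_{ff}$ is nonsingular, then the network is frame rigid.
\item If all these tuples are of type (A) and the network is infinitesimally angle-displacement rigid, then $(\mathcal G,p)$ is infinitesimally rigid.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In a nondegenerate tuple, the edges with $S_{ij}=\mathbb R^3$ connect the five nodes. A frame motion is therefore constant on each tuple. Its columns satisfy all displacement constraints, so it is zero.

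A tuple of type (A) also has a sequence of triangles as in (B). Indeed, take two faces $abc$ and $abd$ of a non-coplanar tetrahedron, and note that the fifth point is off one of the lines $ab$ and $ac$. On a non-collinear triangle a bearing motion has the form $\delta_i=sp_i+t$, and two such maps that agree at two points coincide. So $\delta$ has this form on each tuple. It satisfies the displacement constraints and is zero.

(b) A complete non-coplanar framework is infinitesimally rigid. Hence a bar motion $u$ is affine on each tuple and satisfies the displacement constraints. By the cosine rule, an angle constraint is a linear combination of squared edge lengths, so $u$ preserves it to first order. Thus $u_i=sp_i+\omega\times p_i+t$, and any edge forces $s=0$.
\end{proof}

In case (b), Corollary~\ref{cor} needs only the four non-coplanar anchor positions that \cite{flx} also needs. The theorem does not cover coplanar tuples that contain a node which is not handed.

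\section{Examples}\label{s6}

The examples below are exact, and no numerical simulation is reported. The first two have no triangle, so they show that the inclusion in Theorem~\ref{compare}(a) is strict.

\begin{example}
Place the angle nodes of $K_{5,5}$ as in Theorem~\ref{topo}(ii). Choose two anchors in each part, the four being non-coplanar. No displacement constraint is available, and no free node has more than two neighboring anchors. By Corollary~\ref{cor}, all six free nodes are localized from the anchor positions and the angles.
\end{example}

\begin{example}
Use generic bearing nodes, and start from three anchors with no edges. Repeatedly add a path of three new nodes, joined by one edge each to three distinct earlier nodes. By Lemma~\ref{rules}(c) the network is frame rigid. It has $\frac53|\mathcal V_f|$ edges, far fewer than the $3|\mathcal V_f|$ bars needed to fix the free nodes. Every localizable network has at least $\frac32|\mathcal V_f|$ edges, because an edge imposes two linear conditions on a bearing motion.
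\end{example}

\begin{example}\label{gap}
Frame rigidity is not necessary for localizability in $\mathbb R^3$. Take a path $x',x,y,y'$ of bearing nodes with anchors $x',y'$ and linearly independent edge directions. The anchors determine $g_{xx'}$ and $g_{yy'}$; let $\nu$ be a normal of their span. The angles at $x$ and $y$ leave two candidates for $g_{xy}$, mirror images in $\nu^\perp$. Both extend to rotations that solve \eqref{fc}, so there is a nonzero frame motion. However, the identity
\[
\nu^T(p_{y'}-p_{x'})=\|p_y-p_x\|\,\nu^Tg_{xy}
\]
selects one candidate. The three lengths are then determined, so the network is localizable.
\end{example}

\section{Conclusion}\label{s7}

Globally convergent distributed localization from angles or local bearings does not require triangles. For undirected sensing and oriented anchors, frame rigidity is the exact condition for global exponential stability of the proposed protocol. With three non-collinear anchors it follows from ordinary infinitesimal rigidity, and it coincides with localizability on coplanar networks and on the random networks of Theorem~\ref{random}.

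Directed sensing remains to be treated. It would also be useful to exploit the positivity of edge lengths, which is the information that the protocol misses in Example~\ref{gap}.

\section*{Appendix}

\subsection*{A. Proof of Theorem~\ref{random}}

Give the pairs of nodes independent uniform labels in $[0,1]$, and let $\mathcal G_t$ consist of the pairs with label at most $t$. Put $t_0=(\log n)/n$ and $t_1=2t_0$. Let $\tau$ be the first time at which the minimum degree is two. The events asserted below hold with probability tending to one.

For fixed $d$, the minimum degree reaches $d$ at time $(\log n+(d-1)\log\log n+O_P(1))/n$ \cite{bol}. Hence $t_0<\tau<t_1$, and $\mathcal G_{t_1}$ has minimum degree at least three.

\emph{Light nodes.} Call a node light if its degree in $\mathcal G_{t_0}$ is at most $0.01\log n$. The Chernoff bound gives
\[
\Pr\big(\mathrm{Bin}(n-3,t_0)\le0.01\log n\big)\le n^{-0.9}
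\]
for large $n$. So no anchor is light, and there are at most $\sqrt n$ light nodes. The expected number of pairs of light nodes at distance at most two in $\mathcal G_{t_1}$ is at most $(n^2t_1+n^3t_1^2)n^{-1.8}=o(1)$. Thus there is no such pair. The subgraph $\mathcal H$ of $\mathcal G_{t_0}$ induced by the other nodes therefore has minimum degree at least $0.01\log n-1$.

\emph{The graph $\mathcal H$ is $12$-connected.} Otherwise, deleting at most eleven nodes splits it into two nonempty sets with no edge between them. The larger has at least $n/3$ nodes. The smaller, of size $s$, spans at least $\ell=\lceil s(\log n)/300\rceil$ edges.

The probability that two such sets exist with $s\ge n/\sqrt{\log n}$ is at most $3^n\exp(-n\sqrt{\log n}/3)=o(1)$. For $s<n/\sqrt{\log n}$ and large $n$, the probability that some $s$ nodes span at least $\ell$ edges is at most
\[
n^s\Big(\frac{\mathrm e s^2t_0}{2\ell}\Big)^{\ell}\le n^s\Big(\frac{150\,\mathrm e}{\sqrt{\log n}}\Big)^{\ell}\le n^{-s}.
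\]
The sum over $s\ge1$ is $o(1)$, which proves the claim.

\emph{Times $t\ge\tau$.} As in Theorem~\ref{topo}(i), $\mathcal H$ is infinitesimally rigid. It contains the anchors, so its nodes are pinned by Lemma~\ref{rules}(a). Consider a light node. If $t\le t_1$, all its neighbors are in $\mathcal H$. If $t>t_1$, at least three are. So either it has three pinned neighbors, or it has exactly two neighbors, both pinned, and is handed. By genericity and Lemma~\ref{rules}(b), it is pinned. Thus (i) and (ii) hold, and Theorem~\ref{loc} gives (iii).

\emph{Times $t<\tau$.} Some node has degree at most one in $\mathcal G_{\max\{t,t_0\}}$. It is light, hence free, and it supports a nonzero bearing motion of $\mathcal G_t$. So (i) and (ii) fail, and (iii) fails by Theorem~\ref{loc}. \hfill$\square$

\subsection*{B. Proof of Theorem~\ref{blind}}

\emph{Limit of \eqref{cal}.} The kernel of $N$ consists of the tuples $(Q_i^Tu_i)$ with $u$ a bar motion. Let $P$ be the orthogonal projector onto it. We have $Y^{k+1}=(I-hN^TN)Y^k$, with $\|N\|_2^2\le2\Delta$ and $PY^0=PE$. Hence $\Gamma^k$ converges exponentially to $\Gamma=E^TPE$ for every $Z^0$.

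\emph{Bearings between anchors.} A vector $(\xi,\zeta)$ is in the kernel of the principal block of $\Gamma$ on $a,c$ if and only if
\[
(Q_a\xi)^Tu_a+(Q_c\zeta)^Tu_c=0
\]
for every bar motion $u$. The anchors lie in an infinitesimally rigid subframework, so the restrictions of bar motions to them are exactly the tuples $\omega\times p_a+t$. Varying $t$ gives $Q_c\zeta=-Q_a\xi$. Varying $\omega$ then gives $(p_c-p_a)\times Q_a\xi=0$. The kernel is therefore the line spanned by $(Q_a^Tg_{ac},Q_c^Tg_{ca})$.

The block is positive semidefinite, so zero is its least eigenvalue and is simple. Up to sign, $(\xi_{ac},\xi_{ca})$ thus converges exponentially to this vector.

\emph{Signs.} Multiply the six limit vectors by signs $s_{ac}=s_{ca}$. The resulting $\hat Q_a$ is orthogonal if and only if $s_{ac}=s_{ad}$ whenever $g_{ac}^Tg_{ad}\ne0$. A triangle has at most one right angle. So if all four matrices are orthogonal, the sides of each anchor triangle carry the same sign, and all six signs equal one value $s$. The determinant condition forces $s=\det Q_1$.

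Every other sign pattern has positive cost or negative determinant in the limit, and is not selected for large $k$. Consequently $\hat Q_a\to sQ_a$ exponentially for each anchor.

\emph{The case $s=1$.} Here $X_a^k\to Q_a$ exponentially. Since $\Pi$ is nonexpansive, \eqref{contr} gives, at the free nodes,
\[
\|W^{k+1}\|\le(1-h\sigma^2)^{1/2}\|W^k\|+C_1\max_a\|X_a^k-Q_a\|
\]
for a constant $C_1$. So $W^k$ and $\gamma_k$ decay exponentially, and by \eqref{pos} so does $\delta^k$.

\emph{The case $s=-1$.} Now all nodes are angle nodes. No anchor is handed. Otherwise, moving that anchor alone, orthogonally to its edges, would be a nonzero bar motion of the rigid subframework that fixes three non-collinear points.

Put $Q_i'=-Q_i$ if $i$ is not handed. If $i$ is handed, put $Q_i'=-Q_iJ_i$, where $J_i$ is a reflection fixing all $b_{ij}$. Then $Q_i'\in\mathcal O_i$, and $(-p,Q')$ gives the same measurements. It has the same spaces $S_{ij}$ and cones $\mathcal T_i$, hence the same $\sigma$, and $X_a^k\to Q_a'$ exponentially. The estimate of the previous case gives $\hat g_{ij}^k\to-g_{ij}$ exponentially. The update \eqref{pp} is even in $\hat g_{ij}^k$, so \eqref{pos} applies with $-\hat g_{ij}^k$ in its place, and $\delta^k\to0$ exponentially. \hfill$\square$

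\end{document}
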